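# Online Learning in Loop-Free Markov Decision Processes without Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning in loop-free stochastic shortest path problems with known transitions, changing costs and bandit feedback. The main theorem of Dick, György and Szepesvári (2014) gives near-optimal regret for this problem in polynomial time, without assuming that every policy can visit every state. We give a short, self-contained proof of this guarantee. We keep the exponential update of their algorithm and replace its inner loop, which approximates a projection, by $L$ closed-form dynamic programming sweeps, where $L$ is the episode length. The sweeps need not converge, because their errors telescope across episodes. The proof uses only convexity and the data processing inequality. It preserves the leading constant of the regret bound, removes the approximation term, and gives a smaller per-episode cost that does not depend on the number of episodes.

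## 1. Introduction

We study a learner that repeatedly traverses a finite Markov decision process (MDP) whose state space $\mathcal X$ is divided into layers $\mathcal X_1,\dots,\mathcal X_L$. An episode starts in $\mathcal X_1$, at a state drawn from $\mu_0$. In state $x\in\mathcal X_l$ the learner picks an action $a\in\mathcal A(x)$ and, if $l<L$, moves to a state of $\mathcal X_{l+1}$ drawn from $P(\cdot|x,a)$. Let $\mathcal U$ be the set of state-action pairs and let $d=|\mathcal U|\ge2$. The learner knows $\mu_0$ and $P$, but not the arbitrary fixed sequence of cost functions $\ell_1,\dots,\ell_T:\mathcal U\to[0,1]$. If $u_t^{(l)}$ is the pair visited in layer $l$ of episode $t$, the regret is

$$\mathbf R_T=\mathbb E\Big[\sum_{t=1}^T\sum_{l=1}^L\ell_t(u_t^{(l)})\Big]-\min_\pi\mathbb E^\pi\Big[\sum_{t=1}^T\sum_{l=1}^L\ell_t(u_t^{(l)})\Big],$$

where $\pi$ ranges over stationary policies. This is the loop-free stochastic shortest path (LF-SSP) problem. Under *full information*, all of $\ell_t$ is revealed after episode $t$. Under *bandit information*, only the costs of the visited pairs are revealed.

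The $O(\sqrt T)$ bandit bound of Neu et al. (2010) requires every policy to reach every state with probability bounded away from zero. The main result of Dick et al. (2014), their Theorem 9, removes this requirement. It gives an algorithm, MD², with regret

$$\mathbf R_T\le 2\sqrt{dTD_{\max}}+\sqrt T+L\delta T \tag{1}$$

and per-episode computational cost

$$O\Big(\frac{d^{3.5}\mathcal L}{\sqrt{\beta\delta}}\big(\mathcal L+\ln(L+D_{\max})\big)\Big),\qquad \mathcal L=\ln\frac{dT}{\beta\delta}. \tag{2}$$

Here $\delta\in(0,1]$ is a free parameter, $\beta\le1$ is an exploration probability, and $D_{\max}$ is a relative entropy radius (see Section 4). Their proof analyzes mirror descent with inexact projections onto a truncated polytope. It then proves linear convergence of an inexact gradient method for computing these projections, and invokes interior point theory for each step of that method.

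The shortest earlier argument we know for a regret bound of this order is that of Zimin & Neu (2013). It assumes exact projections, so it does not give (2). The issue is a real one: with the entropy regularizer, even very small errors in the mirror descent objective can cause linear regret (Schlisselberg et al., 2025). The same paper notes that follow-the-regularized-leader tolerates errors better, but one still needs a solver and a proof of its convergence.

Recent methods with closed-form updates avoid a solver, but lose in the dependence on $L$. With $A$ actions per state, Schlisselberg et al. (2026) obtain regret $\tilde O(L\sqrt{dT})$, and Li & Tsuchiya (2026) obtain $\tilde O(\sqrt{(1+L/A)\,dLT})$, both with high probability. With a suitable starting point, (1) gives $\tilde O(\sqrt{dLT})$.

We obtain both (1) and (2) without solving a projection problem, exactly or approximately. The regret analysis of mirror descent uses a projection only through the Pythagorean inequality. One dynamic programming sweep satisfies this inequality up to a telescoping term, and averaging $L$ sweeps makes that term affordable. The truncated polytope, the accuracy parameters, the convergence analysis and the interior point method all disappear. What remains is two short lemmas and one telescoping sum.

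The theorem is an algorithmic guarantee, and we prove it with a different inner loop from that of MD². For the original iterates we also prove (1). We do not prove (2) for the original inner loop, which need not converge with its printed step size (Section 5.1). The separate results of Dick et al. (2014) on ergodic MDPs and Dikin walks are not treated here.

Section 2 recalls the reduction to online linear optimization and compares two divergences. Section 3 presents the sweep and the algorithm. Sections 4 and 5 treat the two feedback models. The proofs not given in the text are in Appendix A.

## 2. Loop-Free MDPs as Online Linear Optimization Problems

The reduction through occupation measures goes back to Manne (1960), and is the one used by Zimin & Neu (2013) and Dick et al. (2014). Products, quotients, logarithms and exponentials of vectors are taken componentwise. In sums weighted by a measure, terms of weight zero are omitted.

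### 2.1. Occupation Measures

Let $\mathcal U_l$ be the set of pairs in layer $l$. For a policy $\pi$, let $\pi(x,a)$ be the probability of choosing $a$ at $x$, and let $\mu^\pi(u)$ be the probability of visiting $u$ in an episode. Write $\mu(x)=\sum_a\mu(x,a)$. Every $\mu=\mu^\pi$ satisfies

$$\mu(x)=\mu_0(x)\quad(x\in\mathcal X_1),\qquad \mu(x)=\sum_{u\in\mathcal U_{l-1}}\mu(u)P(x|u)\quad(x\in\mathcal X_l,\ l>1). \tag{3}$$

Conversely, suppose that $\mu\ge0$ satisfies (3). Define $\pi_\mu(x,a)=\mu(x,a)/\mu(x)$, choosing any distribution where $\mu(x)=0$. Induction over the layers gives $\mu^{\pi_\mu}=\mu$. Hence the set $K$ of occupation measures is convex. Each of its elements is a probability distribution on every $\mathcal U_l$. A learner that follows $\pi_{\mu_t}$ in episode $t$ has regret

$$\mathbf R_T=\max_{\mu\in K}\mathbb E\Big[\sum_{t=1}^T\langle\ell_t,\mu_t-\mu\rangle\Big]. \tag{4}$$

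Let $K_+$ be the set of strictly positive elements of $K$. As in Dick et al. (2014), states that no policy can reach are discarded. Then $\mu^\pi\in K_+$ for every strictly positive policy $\pi$.

We count arithmetic operations, exponentials and logarithms at unit cost. Let $N=O(d^2)$ be $d$ plus the number of nonzero transition probabilities. By (3), a forward pass computes $\mu^\pi$ from $\pi$ in $O(N)$ operations.

### 2.2. Two Divergences

For $\mu\in K$, $w\in(0,\infty)^{\mathcal U}$ and $\nu\in K_+$, define

$$D(\mu,w)=\Big\langle\mu,\ln\frac\mu w\Big\rangle-L+\|w\|_1,\qquad C(\mu,\nu)=\Big\langle\mu,\ln\frac{\pi_\mu}{\pi_\nu}\Big\rangle .$$

The first is the Bregman divergence of the unnormalized negentropy, denoted $D_R$ by Dick et al. (2014). It is convex in $w$, and it is nonnegative because $\ln y\le y-1$. The second is the conditional relative entropy (see Neu et al., 2017).

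**Lemma 1.** *For all $\mu\in K$ and $\nu\in K_+$,*

$$0\le C(\mu,\nu)\le D(\mu,\nu)\le L\,C(\mu,\nu).$$

The lemma follows from the known fact that $C$ is the relative entropy between the laws of whole trajectories (see, e.g., Marin Moreno et al., 2023).

## 3. Online Linear Optimization over Occupation Measures

Mirror descent multiplies its current measure by exponential weights, obtaining a vector $w$ that usually lies outside $K$. It then needs a point $\nu\in K$ with $D(\mu,\nu)\le D(\mu,w)$ for all $\mu\in K$, which the projection of $w$ provides. In this section we obtain a sufficient substitute for this inequality from an explicit formula.

### 3.1. A Sweep in Place of a Projection

Given $\nu\in K_+$ and $w\in(0,\infty)^{\mathcal U}$, compute the following for $l=L,\dots,1$ and $(x,a)\in\mathcal U_l$, with $\mathcal X_{L+1}=\emptyset$:

$$\begin{aligned}
Q(x,a)&=\frac1L\ln\frac{\nu(x,a)}{w(x,a)}+\sum_{x'\in\mathcal X_{l+1}}P(x'|x,a)V(x'),\\
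V(x)&=-\ln\sum_{a\in\mathcal A(x)}\pi_\nu(x,a)e^{-Q(x,a)},\\
\pi'(x,a)&=\pi_\nu(x,a)\,e^{V(x)-Q(x,a)} .
\end{aligned} \tag{5}$$

The definition of $V$ makes $\pi'$ a strictly positive policy. We set $S_w(\nu)=\mu^{\pi'}\in K_+$ and call this computation a *sweep*. It takes $O(N)$ operations.

**Lemma 2.** *If $\nu'=S_w(\nu)$, then for all $\mu\in K$,*

$$D(\mu,\nu)\le D(\mu,w)+L\big(C(\mu,\nu)-C(\mu,\nu')\big). \tag{6}$$

The difference between the two sides turns out not to depend on $\mu$. It therefore suffices to check $\mu=\nu'$, where the claim follows from Lemma 1.

The recursion (5) is the soft Bellman update of Rawlik et al. (2012) and Azar et al. (2012), applied to the cost $L^{-1}\ln(\nu/w)$. It is a mirror descent step with divergence $C$ (Neu et al., 2017; Marin Moreno et al., 2023). Li & Tsuchiya (2026) apply the same recursion once per episode, directly to the estimated costs. We apply it to the gradient of the projection objective.

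The inequality $D\le LC$ is a relative smoothness condition in the sense of Bauschke et al. (2017) and Lu et al. (2018), and (6) is a form of their one-step inequality. Aubin-Frankowski et al. (2022) derive relative smoothness from data processing for Sinkhorn's algorithm.

### 3.2. MDS: Mirror Descent with Sweeps

The algorithm MDS takes a step size $\eta>0$ and a starting point $\mu_1\in K_+$, and sets $\nu_{1,0}=\mu_1$. In round $t$ it predicts $\mu_t$, receives a loss vector $z_t\in[0,\infty)^{\mathcal U}$, and computes

$$\begin{aligned}
w_t&=\mu_te^{-\eta z_t}, & \nu_{t,k+1}&=S_{w_t}(\nu_{t,k})\quad(k=0,\dots,L-1),\\
\mu_{t+1}&=\frac1L\sum_{k=0}^{L-1}\nu_{t,k}, & \nu_{t+1,0}&=\nu_{t,L}.
\end{aligned} \tag{7}$$

All $\mu_t$ and $\nu_{t,k}$ lie in $K_+$. Each round resumes sweeping where the previous round stopped, so the last term of (6) telescopes over the whole run.

**Theorem 3.** *For any nonnegative $z_1,\dots,z_T$ and any $\mu\in K$, the predictions of MDS satisfy*

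$$\sum_{t=1}^T\langle z_t,\mu_t-\mu\rangle\le\frac{2D(\mu,\mu_1)}\eta+\frac\eta2\sum_{t=1}^T\langle\mu_t,z_t^2\rangle .$$

*Each round takes $O(LN)$ operations, which is $O(d^3)$.*

This is the usual bound for exact projections with its first term doubled. Using the average of an inner loop while passing on its last iterate is a device from gradient sliding (Lan, 2016). Hazan et al. (2018) also replace a projection by a point that merely satisfies the Pythagorean inequality. The potential in our proof, a sum of $D$ and $C$, has the form of the regularizer of Bas-Serrano et al. (2021).

## 4. Learning under Full Information in LF-SSP

We first recall the parameters in (1) and (2). Fix $\mu_{\exp}\in K$ and $\beta>0$ with $\mu_{\exp}(u)\ge\beta$ for all $u$. For $\delta\in[0,1]$, let

$$K_{\delta\beta}=\{\mu\in K:\mu(u)\ge\delta\beta\text{ for all }u\}.$$

For any $\mu\in K$, the mixture $\mu_\delta=(1-\delta)\mu+\delta\mu_{\exp}$ satisfies

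$$\mu_\delta\in K_{\delta\beta},\qquad \sum_{t=1}^T\langle\ell_t,\mu_\delta-\mu\rangle\le L\delta T. \tag{8}$$

Our algorithm does not use $K_{\delta\beta}$. The set appears only so that we can work under the same hypothesis on $D_{\max}$ as Dick et al. (2014).

Take $z_t=\ell_t$, so that $\langle\mu_t,z_t^2\rangle\le L$. Theorem 3 with comparator $\mu_\delta$, together with (8), bounds the regret against $\mu$ by $2D(\mu_\delta,\mu_1)/\eta+\eta LT/2+L\delta T$. This proves the following result.

**Theorem 4 (MDS on LF-SSP, full information).** *Let $\mu_1\in K_+$ and $\delta\in[0,1]$, and let $D_{\max}>0$ satisfy $D_{\max}\ge\sup_{\mu\in K_{\delta\beta}}D(\mu,\mu_1)$. Run MDS with $z_t=\ell_t$ and $\eta=2\sqrt{D_{\max}/(LT)}$, and follow $\pi_{\mu_t}$ in episode $t$. Then*

$$\mathbf R_T\le2\sqrt{LTD_{\max}}+L\delta T,$$

*and the cost per episode is $O(LN)$.*

Theorem 7 of Dick et al. (2014) has the same regret bound with an additional $\sqrt T$, at the cost (2).

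## 5. Learning under Bandit Feedback in LF-SSP

We use the same importance-weighted estimates as Dick et al. (2014), in the style of Auer et al. (2002):

$$\tilde\ell_t(u)=\frac{\mathbb I\{u\text{ is visited in episode }t\}}{\mu_t(u)}\,\ell_t(u). \tag{9}$$

They are well defined because $\mu_t\in K_+$. They may be very large, but Theorem 3 only needs them to be nonnegative.

**Theorem 5 (MDS on bandit LF-SSP).** *Let $\mu_1\in K_+$ and $\delta\in[0,1]$, and let $D_{\max}>0$ satisfy $D_{\max}\ge\sup_{\mu\in K_{\delta\beta}}D(\mu,\mu_1)$. Run MDS with $z_t=\tilde\ell_t$ and $\eta=2\sqrt{D_{\max}/(dT)}$, and follow $\pi_{\mu_t}$ in episode $t$. Then*

$$\mathbf R_T\le2\sqrt{dTD_{\max}}+L\delta T,$$

*and the cost per episode is $O(LN)$, which is $O(d^3)$. In particular, (1) and (2) hold for every $\delta\in(0,1]$.*

The two positivity assumptions lose nothing against the original statement. There, a finite $D_{\max}$ forces $\mu_1\in K_+$, since $\mu_{\exp}\in K_{\delta\beta}$, and a positive step size requires $D_{\max}>0$.

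The case $\delta=0$ is now allowed, and a standard covering construction gives a good starting point. For each $u$, use backward induction to find a measure $\mu^{(u)}\in K$ that maximizes the probability of visiting $u$. Let $\mu_1=d^{-1}\sum_u\mu^{(u)}$, at a one-time cost of $O(dN)$. Every $\mu\in K$ then satisfies $\mu\le d\mu_1$ componentwise, so we may take $D_{\max}=L\ln d$. This gives¹

$$\mathbf R_T\le2\sqrt{dLT\ln d}.$$

Neither this bound nor the running time involves $\beta$. For comparison, Zimin & Neu (2013) obtain $2\sqrt{dLT\ln(d/L)}$ with exact projections. We are not aware of an earlier method with closed-form updates that attains $\tilde O(\sqrt{dLT})$ for all LF-SSP problems.

¹ A remark after Theorem 9 of Dick et al. (2014) takes $D_{\max}\le L\ln A$ for the uniform policy. That quantity bounds $C$, but not $D$. On a complete $A$-ary tree, a deterministic policy has $D=\frac12L(L+1)\ln A$.

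### 5.1. The Original Iterates

The regret bound for MD² itself, with its original parameters, takes only a few more lines.

**Proposition 6 (MD² on bandit LF-SSP).** *Let $\mu_1$, $\delta>0$ and $D_{\max}$ be as in Theorem 5. Put $\eta=\sqrt{D_{\max}/(dT)}$, $c=\beta\delta\eta/\sqrt T$ and $w_t=\mu_te^{-\eta\tilde\ell_t}$. Suppose that each $\mu_{t+1}\in K_{\delta\beta}$ is within distance $c$, in $\|\cdot\|_1$, of the minimizer of $D(\cdot,w_t)$ over $K_{\delta\beta}$. Then following $\pi_{\mu_t}$ gives (1), with $3/2$ in place of the leading $2$.*

The inner loop of MD², however, needs a repair. Write $b=\beta\delta$. Proposition 13 of Dick et al. (2014) takes the Lipschitz constant of $\mu\mapsto\ln(\mu/w)$ on $[b,1]^d$ to be $b^{-1/2}$, and so uses gradient steps of size $\sqrt b$. The correct constant is $1/b$. With it, their argument gives $1/(\beta\delta)$ in place of $1/\sqrt{\beta\delta}$ in (2).

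To see that the printed step size can fail, take one state, two actions and $w=(2b,1-2b)$ with $b\le1/64$. Then $w$ is its own projection. Near $w$, the projected gradient step acts on the first coordinate by

$$p\mapsto p-\frac{\sqrt b}2\Big(\ln\frac p{2b}-\ln\frac{1-p}{1-2b}\Big).$$

Its derivative at $p=2b$ is less than $1-1/(4\sqrt b)\le-1$, so the desired projection is a repelling fixed point. Theorem 5 shows that the bounds (1) and (2) are nevertheless attainable together.

## 6. Conclusions

We proved the regret and complexity guarantees of Dick et al. (2014) for mirror descent in loop-free problems by replacing the projection with $L$ dynamic programming sweeps. The inner and outer loops share one potential function, so the accuracy of the inner loop never has to be estimated. The argument uses the layered structure twice: in the comparison $D\le LC$, and in the closed form of the sweep. We leave open whether it extends to uniformly ergodic MDPs, and whether a constant number of sweeps per episode can give the same regret.

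## A. Proofs

We use two textbook facts about the relative entropy $\mathrm{KL}(p,q)=\sum_ip_i\ln(p_i/q_i)$ of distributions on a finite set. It is nonnegative, and it does not increase on passing to marginals (data processing). Both follow from Jensen's inequality; see Cover & Thomas (2006, Chapter 2).

### A.1. Proof for Section 2

*Proof of Lemma 1.* Let $p$ and $q$ be the laws of the trajectory $(u^{(1)},\dots,u^{(L)})$ under $\pi_\mu$ and $\pi_\nu$. In the ratio $p/q$, the factors coming from $\mu_0$ and $P$ cancel, leaving $\prod_l\pi_\mu(u^{(l)})/\pi_\nu(u^{(l)})$. Hence $C(\mu,\nu)=\mathrm{KL}(p,q)\ge0$.

The restrictions of $\mu$ and $\nu$ to $\mathcal U_l$ are marginals of $p$ and $q$, so their relative entropy is at most $C(\mu,\nu)$. Summing over $l$ gives $D(\mu,\nu)\le L\,C(\mu,\nu)$.

Finally, $\mu(x,a)=\mu(x)\pi_\mu(x,a)$, and likewise for $\nu$, so

$$D(\mu,\nu)-C(\mu,\nu)=\sum_{l=1}^L\sum_{x\in\mathcal X_l}\mu(x)\ln\frac{\mu(x)}{\nu(x)}\ge0.\qquad\square$$

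### A.2. Proofs for Section 3

*Proof of Lemma 2.* Let $G(\mu)$ be the right side of (6) minus the left side. Since $\pi_{\nu'}=\pi'$, the definitions of $D$ and $C$ give

$$G(\mu)=\Big\langle\mu,\ \ln\frac\nu w+L\ln\frac{\pi'}{\pi_\nu}\Big\rangle+\|w\|_1-L.$$

By (5), the vector paired with $\mu$ takes the value

$$L\Big(V(x)-\sum_{x'\in\mathcal X_{l+1}}P(x'|x,a)V(x')\Big)$$

at $(x,a)\in\mathcal U_l$. By (3), its inner product with any $\mu\in K$ telescopes over the layers to $L\sum_{x\in\mathcal X_1}\mu_0(x)V(x)$. Thus $G$ is constant on $K$, and Lemma 1 gives

$$G(\mu)=G(\nu')=D(\nu',w)+\big(L\,C(\nu',\nu)-D(\nu',\nu)\big)\ge0.\qquad\square$$

*Proof of Theorem 3.* Use the convexity of $D(\mu,\cdot)$, and then average (6) over the $L$ sweeps of round $t$:

$$D(\mu,\mu_{t+1})\le\frac1L\sum_{k=0}^{L-1}D(\mu,\nu_{t,k})\le D(\mu,w_t)+C(\mu,\nu_{t,0})-C(\mu,\nu_{t+1,0}).$$

Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,

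$$\begin{aligned}
D(\mu,w_t)-D(\mu,\mu_t)&=\eta\langle z_t,\mu\rangle+\langle\mu_t,e^{-\eta z_t}-1\rangle\\
&\le-\eta\langle z_t,\mu_t-\mu\rangle+\frac{\eta^2}2\langle\mu_t,z_t^2\rangle .
\end{aligned} \tag{10}$$

With $\Phi_t=D(\mu,\mu_t)+C(\mu,\nu_{t,0})$, the two displays combine to

$$\eta\langle z_t,\mu_t-\mu\rangle\le\Phi_t-\Phi_{t+1}+\frac{\eta^2}2\langle\mu_t,z_t^2\rangle .$$

Sum over $t$ and divide by $\eta$. Lemma 1 gives $\Phi_{T+1}\ge0$ and $\Phi_1\le2D(\mu,\mu_1)$, which proves the inequality.

A round consists of $L\le d$ sweeps, each costing $O(N)$, and $O(Ld)$ further operations. $\square$

### A.3. Proofs for Section 5

*Proof of Theorem 5.* The history $\mathcal F_t$ before episode $t$ determines $\mu_t$. Given $\mathcal F_t$, the pair $u$ is visited with probability $\mu_t(u)$. Therefore

$$\mathbb E[\tilde\ell_t\mid\mathcal F_t]=\ell_t,\qquad \mathbb E\big[\langle\mu_t,\tilde\ell_t^2\rangle\mid\mathcal F_t\big]=\sum_u\ell_t(u)^2\le d. \tag{11}$$

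Let $\mu$ attain the maximum in (4). Theorem 3 holds for every realization of the estimates. Apply it with comparator $\mu_\delta$, take expectations using (11), and add (8):

$$\mathbf R_T\le\frac{2D_{\max}}\eta+\frac{\eta dT}2+L\delta T=2\sqrt{dTD_{\max}}+L\delta T.$$

Computing and following $\pi_{\mu_t}$ and forming (9) take $O(d)$ operations, so the cost is that of Theorem 3. $\square$

*Proof of Proposition 6.* Let $\mu^*$ minimize $D(\cdot,w_t)$ over $K_{\delta\beta}$, and let $\mu\in K_{\delta\beta}$. First-order optimality gives

$$D(\mu,w_t)-D(\mu,\mu^*)-D(\mu^*,w_t)=\big\langle\ln(\mu^*/w_t),\mu-\mu^*\big\rangle\ge0.$$

Using $\ln y\le y-1$, $\mu(u)\le1$ and $\mu_{t+1}(u)\ge\delta\beta$, we get

$$D(\mu,\mu_{t+1})=D(\mu,\mu^*)+\Big\langle\mu,\ln\frac{\mu^*}{\mu_{t+1}}\Big\rangle\le D(\mu,w_t)+\frac c{\delta\beta}.$$

Combine this with (10), sum over $t$, and use (11) and (8) as before:

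$$\mathbf R_T\le\frac{D_{\max}}\eta+\frac{\eta dT}2+\frac{cT}{\delta\beta\eta}+L\delta T=\frac32\sqrt{dTD_{\max}}+\sqrt T+L\delta T.\qquad\square$$
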